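# Rate-Limited Minimax Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear regression with labels in $[-1,1]$, one matrix describing the scale of the covariates lets a learner compete with every linear predictor at logarithmic cost. With no such information, the regret is linear in every dimension $d\ge2$. We determine what happens in between, when the learner receives $a$ bits that may be any function of the covariate sequence.

Suppose the empirical covariance has eigenvalues within a factor of two of $1\le\lambda_1\le\dots\le\lambda_d\le\kappa$, and let $\Delta_j=\sum_{l>j}\ln(\lambda_l/\lambda_j)$. We show that the minimax regret over $T$ rounds is $d\ln(T/d)+\Psi$ up to an additive error, where $\Psi$ is the least nonnegative number satisfying
$$\sum_j(\Delta_j-\Psi)_+\le 2a\ln 2 .$$
With $\Lambda=\ln(\kappa T/d)$, the error is $O(d\ln\Lambda)$ if $T\ge d\Lambda^7$, and $o(d\Lambda)$ whenever $d\Lambda=o(T)$. A horizon-independent strategy attains this value by clipping the spectrum of the covariance and quantizing the result.

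For unrestricted covariates and $d\ge2$, we show that the minimax regret of deterministic schemes is $T\,2^{-a/((d-1)T)}$, up to universal constant factors and an additive $O(d\ln T)$.

## 1 Introduction

Online linear regression is played over $T$ rounds. In round $t$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. Its regret is
$$\mathrm{Reg}=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2 .$$
For labels in $[-B,B]$, every regret below is multiplied by $B^2$.

The attainable regret depends on what the learner knows about the *design* $X=(x_1,\dots,x_T)$. Bartlett et al. [2015] studied the game in which the whole design is known. Malek and Bartlett [2018] found that a single matrix carries everything their minimax strategy needs to know about the future. Gaillard et al. [2019] showed that knowing the empirical covariance
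$$\Sigma=\frac1T\sum_{t=1}^Tx_tx_t^\top$$
gives regret $d\ln(1+T/d)+d$. At the other extreme, Chen et al. [2026] proved that a learner who is told nothing suffers linear regret when $d\ge2$.

A real matrix holds infinitely many bits, so these results do not say how much the learner needs to know. We measure this directly. Before play, an *encoder* sees the entire ordered design and sends the learner a message $M=f(X)$, where $f$ takes at most $2^a$ values. No other restriction is placed on $f$. The prediction $\hat y_t$ is a function of $M$, $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. For a class $\mathcal D$ of designs, the minimax regret is
$$\mathcal R_T(\mathcal D,a)=\inf_{f}\ \inf_{\text{learner}}\ \sup_{X\in\mathcal D}\ \sup_{y\in[-1,1]^T}\mathrm{Reg}.$$
This model includes any finite-precision version of the Malek–Bartlett matrix, any sketch of the covariates, and any first pass over the unlabeled data that retains $a$ bits.

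**Our contributions.** We compute the tradeoff between bits and regret.

- For every spectrum in $[1,\kappa]$ and every budget $a$, we obtain a water-filling formula with exact leading constants (Theorem 1). The error bound is uniform in the dimension, and is $o(d\Lambda)$ whenever $d\Lambda=o(T)$.
- One encoder attains the formula for all these spectra simultaneously. It uses only $\Sigma$, and spends its bits on the *smallest* eigenvalues first. Up to the error term, no other function of the design does better, even if the learner can also see the next $T/(8\ln\kappa)$ covariates.
- In the worst case over spectra, the formula becomes a square-root law. With $k\le d^2/4$ words of $\log_2\sqrt\kappa$ bits each, the excess regret is about $(d-2\sqrt k)\ln\kappa$ (Corollary 1).
- For unrestricted designs and deterministic schemes, each halving of the regret costs $d-1$ bits *per round*, until the regret is of order $d\ln T$ (Theorem 4).

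**Outline.** Section 2 shows how to use an approximate scale matrix, and Section 3 states the tradeoff. Sections 4 and 5 give the strategy and the matching lower bound. Section 6 treats unrestricted designs.

### 1.1 Related work

The closest results are the endpoints described above. The strategies of Bartlett et al. [2015] and Malek and Bartlett [2018] are exactly minimax under constraints on the data. We do not impose those constraints, and we determine the value only up to an additive error. Gaillard et al. [2019] showed that the worst-case regret with a known design is $d\ln(T/d)\pm O(d\ln\ln T)$. Qian et al. [2024] study design-dependent priors, and Raman et al. [2025] study regression aided by forecasts of the covariates. These works do not limit the number of bits in the side information.

Counting advice bits is standard in competitive analysis [Boyar et al., 2017], where the adviser sees the whole input. Our encoder does not see the labels, and this produces the shape of the tradeoff. Memory lower bounds for regression [Dagan et al., 2019, Sharan et al., 2019] limit what the learner retains about the past. Our learner has unlimited memory.

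We borrow several tools. The forecaster is due to Vovk [2001] and Azoury and Warmuth [2001]. The adversaries hide a parameter behind a binary search, as in the threshold example of Littlestone [1988]. Bounding regret by mutual information is classical [Merhav and Feder, 1995]. The chain rule in Lemma 6 is a form of the conservation law for directed information [Massey and Massey, 2005]. Our formula resembles reverse water-filling for Gaussian sources [Cover and Thomas, 2006].

## 2 Regression with an Approximate Scale Matrix

Throughout, $C$ denotes a universal constant that may change from line to line. Entropies are in nats. Positive definite matrices $A,A'$ are *within a factor* $K$ if $A/K\preceq A'\preceq KA$. Inversion preserves this relation.

We use two standard facts.

**Ridge forecaster** [Cesa-Bianchi and Lugosi, 2006, Theorem 11.8, after a change of variables]. For $R\succ0$, the predictions $\hat y_t=x_t^\top(R+\sum_{s\le t}x_sx_s^\top)^{-1}\sum_{s<t}y_sx_s$ satisfy, for every $\theta$,
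$$\sum_t(\hat y_t-y_t)^2-\sum_t(\theta^\top x_t-y_t)^2\le\theta^\top R\theta+\ln\det\Big(I+R^{-1}\sum_tx_tx_t^\top\Big).\tag{1}$$

**Aggregation** [Vovk, 2001]. Given $N$ forecasters, there is a forecaster whose total loss exceeds that of the best of them by at most $2\ln N$. Their predictions are first clipped to $[-1,1]$, which never increases the loss.

**Lemma 1.** *If $0\prec A\preceq\Sigma$, the ridge forecaster with $R=dA$ satisfies*
$$\mathrm{Reg}\le d+d\ln(1+T/d)+\ln\det(A^{-1}\Sigma).$$

*Proof.* The least squares fit is a projection of the label vector, so its parameter has $\theta^\top\Sigma\theta\le1$. Hence $\theta^\top R\theta\le d$. Every eigenvalue $u$ of $A^{-1}\Sigma$ is at least one, so $1+uT/d\le u(1+T/d)$. Apply (1). □

The encoder can therefore help by describing a matrix below $\Sigma$ with a large determinant.

## 3 The Rate–Regret Function

A *spectrum* is a positive vector $\lambda$ with $\lambda_1\le\dots\le\lambda_d$. Let $\mathcal D(\lambda)$ be the class of designs for which the $j$-th smallest eigenvalue of $\Sigma$ lies in $[\lambda_j/2,2\lambda_j]$ for every $j$. Define
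$$\Delta_j(\lambda)=\sum_{l>j}\ln\frac{\lambda_l}{\lambda_j},\qquad \Psi(\lambda,a)=\min\Big\{\psi\ge0:\ \sum_{j=1}^d(\Delta_j(\lambda)-\psi)_+\le2a\ln2\Big\}.$$
For $\kappa\ge4$ and $T\ge d$, put
$$\Lambda=\ln\frac{\kappa T}{d},\qquad \mathcal E=d\ln\Lambda+d\Lambda\Big(\frac{d\Lambda}{T}\Big)^{1/6}.$$

**Theorem 1.** *For all $T\ge d\ge1$, $\kappa\ge4$, $a\ge0$, and every spectrum $\lambda\in[1,\kappa]^d$,*
$$\Big|\mathcal R_T(\mathcal D(\lambda),a)-d\ln\frac Td-\Psi(\lambda,a)\Big|\le C\mathcal E .$$
*In particular, the difference is $O(d\ln\Lambda)$ when $T\ge d\Lambda^7$.*

To interpret the formula, recall that the best predictor lies in the ellipsoid $\{\theta:\theta^\top\Sigma\theta\le1\}$. Locating the $j$-th longest axis of this ellipsoid takes about $\Delta_j/2$ nats. Each nat that the learner must extract from the labels costs two units of regret. The learner pays only for the axis that the labels select. The encoder does not know which axis this will be, so it must reduce the uncertainty about *every* axis to a common level $\Psi/2$.

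**Lemma 2.** *We have*
$$\Psi(\lambda,a)=\max_{1\le i\le d}\ \frac1i\Big(\sum_{j\le i}\Delta_j(\lambda)-2a\ln2\Big)_+ .\tag{2}$$
*If two spectra agree coordinatewise within a factor of two, their values of $\Psi$ differ by at most $2d\ln2$. If $\lambda\in[1,\kappa]^d$, then $\Psi\le d\ln\kappa$.*

*Proof.* The $\Delta_j$ are nonincreasing, so $\sum_j(\Delta_j-\psi)_+=\max_{0\le i\le d}\sum_{j\le i}(\Delta_j-\psi)$. This gives (2). The other claims follow from the corresponding bounds on each $\Delta_j$. □

A learner can aggregate over all messages, so $a$ bits never save more than $2a\ln2$. A lower bound for uninformed learners would thus give only the term $i=1$ of (2). The other terms show that later bits are worth as little as a fraction $1/(d-1)$ of that amount.

**Corollary 1.** *Let $\mathcal D_\kappa$ be the class of designs with $I\preceq\Sigma\preceq\kappa I$, where $\kappa\ge4$ and $T\ge d$. Write $a=k\log_2\sqrt\kappa$. Then*
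$$\mathcal R_T(\mathcal D_\kappa,a)=d\ln\frac Td+\Big(d-\min_{1\le i\le d}\Big(i+\frac ki\Big)\Big)_+\ln\kappa\ \pm\ C\mathcal E .$$

The coefficient of $\ln\kappa$ equals $d-1$ at $k=0$. It is within one of $d-2\sqrt k$ for $k\le d^2/4$, and it vanishes exactly when $k\ge\lfloor d^2/4\rfloor$. We prove Theorem 1 and the corollary at the end of Section 5.

## 4 The Clipping Strategy

The encoder lowers all eigenvalues above some level $\mu$ to $\mu$. The corresponding eigenvectors then need no individual description. The next lemma, proved in Appendix A, bounds the cost of what remains.

**Lemma 3.** *Let $1\le i<d$, and let $\nu$ be a spectrum with $\nu_{i+1}=\dots=\nu_d$. There is a set $\mathcal N_\nu$ of positive definite matrices with*
$$\ln|\mathcal N_\nu|\le\tfrac12\sum_{j\le i}\Delta_j(\nu)+5id$$
*such that every symmetric matrix with spectrum $\nu$ is within a factor $9$ of a member of $\mathcal N_\nu$.*

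**Theorem 2.** *For every $d\ge1$, $\kappa\ge4$ and $a\ge0$, there are an $a$-bit encoder that depends only on $\Sigma$ and a learner that does not know $T$ with the following guarantee. Whenever $\Sigma$ has spectrum $\lambda\in[1,\kappa]^d$,*
$$\mathrm{Reg}\le d\ln(1+T/d)+\Psi(\lambda,a)+C(d+\ln\ln\kappa).$$
*After decoding the message, the learner uses $O(d^2\ln\kappa)$ arithmetic operations per round.*

*Proof.* Let $n=\lfloor\log_2\kappa\rfloor+1$, $\Gamma=\{2^0,2^1,\dots,2^{n-1}\}$ and $\delta=10d+4\ln n+2\ln2$.

*The codebook.* Consider a nonconstant spectrum $\nu\in\Gamma^d$ with exactly $i$ entries below its maximum. Call it *affordable* if
$$\sum_{j\le i}\Delta_j(\nu)+i\delta\le2a\ln2 .$$
Lemma 3 then gives $|\mathcal N_\nu|\le2^an^{-2i}2^{-i}$. There are at most $n^{i+1}\le n^{2i}$ such spectra for each $i$. The union of the affordable sets $\mathcal N_\nu$ therefore has at most $2^a$ members. This union is the codebook. If it is empty, the message is constant.

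*The learner.* On receiving a codeword $A'$, the learner runs the forecaster of Lemma 1 with $A=A'/9$. It also runs it with $A=\mu I$ for each $\mu\in\Gamma$. It aggregates these forecasters at a cost of at most $2\ln(n+1)$.

*The encoder.* Round $\lambda$ down to $\lambda'\in\Gamma^d$, and write
$$\Psi'=\Psi(\lambda',a),\qquad \psi(\mu)=\sum_l\big(\ln(\lambda'_l/\mu)\big)_+ .$$
Let $\mu\ge\lambda_1'$ be the largest power of two with $\psi(\mu)\ge\Psi'+\delta$. If there is none, take $\mu=\lambda_1'$. Doubling $\mu$ decreases $\psi$ by at most $d\ln2$, so in both cases
$$\psi(\mu)\le\Psi'+\delta+d\ln2 .\tag{3}$$
Let $\Sigma_\mu$ have the eigenvectors of $\Sigma$ and the eigenvalues $\nu_l=\min(\lambda'_l,\mu)$. Then $\Sigma_\mu\preceq\Sigma$ and $\ln\det(\Sigma_\mu^{-1}\Sigma)\le\psi(\mu)+d\ln2$.

If $\mu=\lambda_1'$, the learner already uses $\Sigma_\mu=\mu I$, and any message will do. Otherwise $\lambda_1'<\mu<\lambda'_d$. Let $i$ be the number of entries of $\lambda'$ below $\mu$. For $j\le i$ we have $\Delta_j(\nu)=\Delta_j(\lambda')-\psi(\mu)$, and hence
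$$\sum_{j\le i}\Delta_j(\nu)+i\delta\le\sum_{j\le i}\big(\Delta_j(\lambda')-\Psi'\big)\le2a\ln2 .$$
So $\nu$ is affordable, and the encoder sends a codeword within a factor $9$ of $\Sigma_\mu$.

In either case, one of the learner's matrices satisfies $\Sigma_\mu/81\preceq A\preceq\Sigma_\mu$. The theorem follows from (3) and Lemmas 1 and 2. □

The codebook comes from a packing argument. Appendix B gives an efficient encoder whose guarantee is weaker by $O(d\ln(2d))$.

## 5 No Other Message Does Better

**Theorem 3.** *Under the assumptions of Theorem 1, there is a distribution over designs in $\mathcal D(\lambda)$ and labels in $[-1,1]$ under which every $a$-bit encoder and every learner satisfy*
$$\mathbb E\,\mathrm{Reg}\ge d\ln(T/d)+\Psi(\lambda,a)-C\mathcal E .$$
*This holds even if the learner also sees $x_{t+1},\dots,x_{t+L}$ in round $t$, where $L=\lfloor T/(8\ln\kappa)\rfloor$.*

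The distribution does not depend on the encoder or the learner. The bound therefore also holds when they share random bits.

The adversary draws the axes of the ellipsoid one binary digit at a time. At each stage, the labels disclose the next digits of one secretly chosen axis. Only afterwards do the covariates disclose those digits for all the axes.

### 5.1 The adversary

Let $c_0$ be a small universal constant and $q_0$ a large one. Put
$$q=\Big\lfloor\min\Big\{\Lambda,\ c_0\big(T/(d\Lambda)\big)^{1/6}\Big\}\Big\rfloor .$$
By Lemma 2, $d\ln(T/d)+\Psi\le d\Lambda$. If $q<q_0$, then $d\Lambda\le C\mathcal E$, and any design in $\mathcal D(\lambda)$ with zero labels proves the theorem. We may thus assume $q\ge q_0$. In this case $d\Lambda/q\le C\mathcal E$. Set
$$\sigma_j=\lambda_j^{-1/2},\quad D=\mathrm{diag}(\sigma_1,\dots,\sigma_d),\quad m=q^6,\quad \eta=\Lambda^{-4},\quad \gamma=\frac1{\Lambda^2\sqrt d}.$$

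**Digits.** The stages are $s=0,\dots,S-1$, where $S=\lfloor\log_2\sqrt\kappa\rfloor+1\le2\ln\kappa$. Row $l$ is *open* at stage $s$ if $\sigma_l\le\eta2^{-s}$. Entry $(l,j)$ is *active* if row $l$ is open and $\sigma_j\ge2^{-s}$.

An active entry has $l>j$. Each entry is active on a run of consecutive stages, possibly empty, of length at least $\log_2(\eta\sigma_j/\sigma_l)-1$. Let $n_j$ count the active entries of column $j$ over all stages. Then
$$2n_j\ln2\ge\Delta_j(\lambda)-2d\ln(2/\eta).\tag{4}$$

Let $\Xi_s$ be a $d\times d$ matrix with signs $\pm1$ in its active entries and zeros elsewhere. For independent uniform signs, $\mathbb E\|\Xi_s\|^2\le C_1d/2$, where $\|\cdot\|$ is the operator norm and $C_1$ is universal [Vershynin, 2018, Theorem 4.4.5]. By Markov's inequality, at least half of all sign patterns satisfy
$$\sum_s\|\Xi_s\|^2\le C_1Sd .\tag{5}$$
Draw $\Xi=(\Xi_0,\dots,\Xi_{S-1})$ uniformly from these patterns, and define
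$$\Theta_s=D+\gamma\sum_{r<s}2^{-r}\Xi_r,\qquad \Theta=\Theta_S,\qquad U_s=\sum_{r\ge s}2^{s-r}\Xi_r .$$
Each $\Theta_s$ is lower triangular and invertible. The entries of $U_s$ lie in $[-2,2]$, and its diagonal is zero.

**Covariates.** The design has two phases.

1. *Search.* At stage $s$, for each open row $l$, play $m$ copies of
$$x_{s,l}=\frac{2^s\sigma_l}{\gamma}\,\Theta_s^{-\top}e_l .$$
End the stage with $L$ zero covariates.

2. *Estimation.* Fix an orthonormal basis $o_1,\dots,o_d$ whose entries are at most $\sqrt{2/d}$ in absolute value, such as the discrete Hartley basis. With $n=\lfloor T/(2d)\rfloor$, play $n$ copies of $x_l'=\sqrt{T/n}\,\Theta^{-\top}o_l$ for each $l$.

Pad the design with zeros to length $T$. In a nonzero round of stage $s$, every covariate visible to the learner, including the next $L$, is a function of $\Xi_{<s}$.

**Lemma 4.** *The two phases use at most $T$ rounds, and the design lies in $\mathcal D(\lambda)$. Moreover,*
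$$z_{s,l}:=\Theta^\top x_{s,l}=\frac{2^s\sigma_l}{\gamma}e_l+U_s^\top e_l .\tag{6}$$

*Proof.* The nonzero rows of $\Theta-\Theta_s=\gamma2^{-s}U_s$ are open at stage $s$. If row $l$ is open, no entry of column $l$ has yet been active, so $\Theta_se_l=\sigma_le_l$. Consequently $\Theta_s^{-1}\Theta=I+\gamma2^{-s}D^{-1}U_s$, which gives (6).

There are at most $mSd\le2c_0^6T\le T/4$ nonzero search rounds. There are $SL\le T/4$ zero search rounds and at most $T/2$ estimation rounds.

By construction $\Sigma=\Theta^{-\top}(I+E)\Theta^{-1}$, where $E=\frac mT\sum_{s,l}z_{s,l}z_{s,l}^\top\succeq0$. Minkowski's inequality gives $\sum_s\|U_s\|^2\le4\sum_s\|\Xi_s\|^2$. Since $\eta/\gamma\le\sqrt d$, equations (5) and (6) imply
$$\|E\|\le\frac mT\sum_s\big(\eta/\gamma+\|U_s\|\big)^2\le(2+8C_1)\frac{mSd}{T}\le\frac1{10}$$
when $c_0$ is small.

Finally, write $\Theta=(I+N)D$ with $N=\gamma\sum_s2^{-s}\Xi_sD^{-1}$. The nonzero columns of $\Xi_s$ have $2^{-s}\le\sigma_j$, so
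$$\|N\|\le\gamma\sum_s\|\Xi_s\|\le\gamma S\sqrt{C_1d}\le2\sqrt{C_1}/\Lambda\le1/10$$
when $q_0$ is large. The $j$-th eigenvalue of $\Sigma$ thus lies between $\lambda_j/1.21$ and $1.1\lambda_j/0.81$. □

**Labels.** Let $i$ attain the maximum in (2). Independently of $\Xi$ and of each other, draw $J$ uniformly from $\{1,\dots,i\}$ and $\zeta$ uniformly from $[-\eta,\eta]^d$. The comparator is
$$\theta=\Theta\,(e_J/q+w),\qquad w=d^{-1/2}\sum_l\zeta_lo_l .$$
Zero covariates receive the label zero. Given $(\Xi,J,\zeta)$, all other labels are independent signs with means
$$\mu_t=\begin{cases}(U_s)_{lJ}/q&\text{on the copies of }x_{s,l},\\[2pt] \theta^\top x'_l=g\,\big(\sqrt d\,(o_l)_J/q+\zeta_l\big)&\text{on the copies of }x'_l,\end{cases}$$
where $g=\sqrt{T/(nd)}\in[1,2]$. In every round $|\mu_t|\le4/q$. The design, and hence the message $M$, depends only on $\Xi$.

### 5.2 From regret to information

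Let $Y_s$ be the labels of stage $s$, and let $Y'$ be the estimation labels. Define
$$I_1=\sum_sI(\Xi;Y_s\mid J,M,\Xi_{<s},Y_{<s}),\qquad I_2=I(\zeta;Y'\mid J,\Xi).$$

**Lemma 5.** $\ \mathbb E\,\mathrm{Reg}\ge2(1-16/q^2)(I_1+I_2)-3d$.

*Proof.* The comparator $\theta$ has no loss on zero covariates. Summing over the other rounds gives
$$\mathbb E\,\mathrm{Reg}\ge\sum_t\mathbb E(\hat y_t-\mu_t)^2-\sum_t\mathbb E(\theta^\top x_t-\mu_t)^2 .\tag{7}$$

Only search rounds contribute to the second sum. By (6), in these rounds
$$\theta^\top x_t-\mu_t=\frac{2^s\sigma_l}{q\gamma}\mathbf 1\{l=J\}+w^\top z_{s,l}.$$
The vector $w$ is independent of $(\Xi,J)$, with mean zero and covariance $\eta^2I/(3d)$. Also $\|z_{s,l}\|^2\le5d$. The sum of $(2^s\sigma_J)^2$ over the stages at which row $J$ is open is at most $4\eta^2/3$. So the second sum in (7) is at most
$$\frac{4m\eta^2}{3q^2\gamma^2}+\frac53\eta^2mSd\le3d .$$

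For the first sum, let $\mathcal F_t$ be generated by $J$, $M$, the earlier labels, and the digits of all completed stages. The prediction is $\mathcal F_t$-measurable. Put $\bar\mu_t=\mathbb E[\mu_t\mid\mathcal F_t]$. The negative entropy of a sign with mean $u$ has second derivative $1/(1-u^2)$. Writing $\mathrm{KL}$ for the divergence between signs with the given means, we get
$$\mathbb E(\hat y_t-\mu_t)^2\ge\mathbb E(\bar\mu_t-\mu_t)^2\ge2(1-16/q^2)\,\mathbb E\,\mathrm{KL}(\mu_t\|\bar\mu_t).$$
The last expectation equals $I(\Xi,\zeta;y_t\mid\mathcal F_t)$. The search labels do not involve $\zeta$, so the chain rule shows that these terms sum to $I_1+I_2$. □

### 5.3 The information in the labels

The message may correlate the digits arbitrarily across rows, columns and stages. The next lemma uses only the number of possible messages.

**Lemma 6.** $\ 2I_1\ge\Psi(\lambda,a)-C\mathcal E$.

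*Proof.* We expand $H(\Xi\mid J,M)$ in two ways. Revealing $Y_0,\Xi_0,Y_1,\Xi_1,\dots$ in order gives
$$H(\Xi\mid J,M)=I_1+\sum_sH(\Xi_s\mid J,M,\Xi_{<s},Y_{\le s}).$$
Revealing only the digits gives $\sum_sH(\Xi_s\mid J,M,\Xi_{<s})$. Since conditioning reduces entropy,
$$I_1\ge\sum_sI(\Xi_s;Y_s\mid J,M,\Xi_{<s}).$$
Keeping only column $J$ of $\Xi_s$, we obtain
$$I_1\ge\sum_sH(\Xi_se_J\mid J,M,\Xi_{<s})-\sum_sH(\Xi_se_J\mid J,Y_s).\tag{8}$$

*The message leaves a typical column uncertain.* Because $\Xi$ is uniform on at least half of the sign patterns,
$$\Big(\sum_jn_j-1-a\Big)\ln2\le H(\Xi\mid M)\le\sum_{j\le i}\sum_sH(\Xi_se_j\mid M,\Xi_{<s})+\sum_{j>i}n_j\ln2 .$$
The index $J$ is independent of $(\Xi,M)$. So the first sum in (8) is at least
$$\frac{\ln2}{i}\Big(\sum_{j\le i}n_j-1-a\Big).\tag{9}$$

*The labels nearly determine the chosen column.* Condition on $J=j$, and let $(l,j)$ be active at stage $s$. The sign of $u=(U_s)_{lj}$ is $(\Xi_s)_{lj}$. By Hoeffding's inequality, the majority of the corresponding $m$ labels misses this sign with probability at most $\exp(-q^4u^2/2)$.

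Suppose this entry stays active for $r$ further stages. Under independent signs, $|u|$ is uniform on the odd multiples of $2^{-r}$ in $(0,2)$. Hence $\Pr(|u|\le v)\le v$ for all $v\ge0$. Conditioning on (5) at most doubles the expectation of a nonnegative variable. The error probability is therefore at most
$$2\int_0^\infty e^{-q^4v^2/2}\,dv\le3/q^2 .$$
By Fano's inequality, this digit has entropy at most $1/q$ given $(J,Y_s)$ when $q_0$ is large. The second sum in (8) is thus at most $Sd/q\le C\mathcal E$.

Combining this bound with (4) and (9) gives
$$2I_1\ge\frac1i\Big(\sum_{j\le i}\Delta_j(\lambda)-2a\ln2\Big)-C\mathcal E .$$
The lemma follows from the choice of $i$ and the fact that $I_1\ge0$. □

*Proof of Theorem 3.* Given $(J,\Xi)$, the average label on the copies of $x_l'$ yields an estimate of $\zeta_l$ with mean squared error at most $1/n$. The Gaussian distribution maximizes entropy for a given second moment, so
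$$2I_2\ge2d\ln(2\eta)-d\ln(2\pi e/n)\ge d\ln(T/d)-Cd\ln\Lambda .$$
Substitute this bound and Lemma 6 into Lemma 5. The factor $1-16/q^2$ costs at most $16d\Lambda/q^2\le C\mathcal E$. □

*Proof of Theorem 1.* The lower bound is Theorem 3. For the upper bound, multiply the covariates by $\sqrt2$, apply Theorem 2 with $4\kappa$, and use Lemma 2. □

*Proof of Corollary 1.* By (2), $\Psi$ is convex in $(\ln\lambda_j)_j$. Its maximum over spectra in $[1,\kappa]^d$ is therefore attained when $i$ eigenvalues equal $1$ and the rest equal $\kappa$, for some $1\le i\le d$. For this spectrum, $\Psi=(d-i-k/i)_+\ln\kappa$. Theorem 2 gives the upper bound.

For the lower bound, use the levels $2$ and $\kappa/2$ instead, so that $\mathcal D(\lambda)\subseteq\mathcal D_\kappa$. Then apply Theorem 3 and Lemma 2. □

## 6 Unrestricted Covariates

Without a bound on the spectrum, the adversary can hide fresh digits in every round. The tradeoff then takes a different form. In this section the encoder and learner are deterministic, as in the definition of $\mathcal R_T$.

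**Theorem 4.** *Let $d\ge2$, $T\ge1$ and $a\ge0$. Let $\mathcal D_{\rm all}$ contain all designs, and put $\varepsilon=2^{-a/((d-1)T)}$. Then*
$$\frac{\varepsilon T}{32e}\le\mathcal R_T(\mathcal D_{\rm all},a)\le12\,\varepsilon T+Cd\ln(2T).$$
*The lower bound also holds for covariates in the unit ball.*

For fixed $d\ge2$, logarithmic regret therefore requires $(d-1-o(1))\,T\log_2T$ bits, and $(d-1)\,T\log_2T$ bits suffice.

*Proof.* Write $p=d-1$.

*Upper bound.* Predicting zero gives regret at most $T$, so assume $3\varepsilon<1$. Let $G_t=\sum_{s\le t}x_sx_s^\top$, and let $\theta$ be a least squares solution. Let $\tau$ be the first time at which $G_\tau\succeq T^{-2}G_T$, except that $\tau=T+1$ if $G_T$ is singular.

There are a matrix $Z\in\mathbb R^{T\times p}$ with rows $z_t^\top$, depending only on the design, and a vector $w$ such that
$$\|Z\|\le\sqrt T,\qquad\|w\|\le1,\qquad\sum_{t<\tau}(w^\top z_t-\theta^\top x_t)^2\le1/T .$$
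If $G_T$ is singular, the prediction vectors form a subspace of $\mathbb R^T$ of dimension at most $p$. Take an orthonormal basis of it, scale by $\sqrt T$, and pad with zero columns. Otherwise, the definition of $\tau$ supplies a unit vector $v$ with $\sum_{t<\tau}(v^\top\Sigma^{-1/2}x_t)^2\le1/T$. Let $z_t$ and $w$ be the projections of $\Sigma^{-1/2}x_t$ and $\Sigma^{1/2}\theta$ onto $v^\perp$, in orthonormal coordinates.

By the volume bound, the operator-norm ball of radius $\sqrt T$ in $\mathbb R^{T\times p}$ contains a $3\varepsilon\sqrt T$-net of size at most $\varepsilon^{-pT}=2^a$. The encoder sends the net point $\hat Z$ nearest to $Z$.

On the rounds before $\tau$, the predictions $\hat Zw$ are within Euclidean distance $b=3\varepsilon\sqrt T+T^{-1/2}\le2\sqrt T$ of those of $\theta$. The residual of $\theta$ has norm at most $\sqrt T$. So their excess loss over $\theta$ is at most
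$$2b\sqrt T+b^2\le12\varepsilon T+4 .$$

Before $\tau$, run the ridge forecaster on the rows of $\hat Z$ with $R=I$. From round $\tau$, run a fresh one on the $x_t$ with $R=G_\tau/T$. By (1), their regrets against $w$ and $\theta$ are at most $1+d\ln(1+T)$ and $1+d\ln(1+T^3)$, respectively. Aggregating over the possible values of $\tau$ costs $2\ln(T+1)$. A candidate for which $G_\tau$ is singular predicts zero from then on.

*Lower bound.* Fix an integer $N\ge2$. Draw $u_1,\dots,u_T$ independently and uniformly from $\{0,1/N,\dots,(N-1)/N\}^p$, and set
$$r_t=\sum_{s\le t}N^{1-s}u_s,\qquad x_t=N^{t-1}(-r_{t-1},1).$$
Let $\mathcal F_t$ be generated by $M$ and $u_{<t}$. The chain rule gives $\sum_{t,j}H(u_{t,j}\mid\mathcal F_t)\ge pT\ln N-a\ln2$. Hence some coordinate $j$ satisfies
$$\frac1T\sum_tH(u_{t,j}\mid\mathcal F_t)\ge\ln(N\varepsilon).\tag{10}$$
Fix this $j$, and define
$$\nu_t=\mathbb E[u_{t,j}\mid\mathcal F_t],\qquad\delta_t=u_{t,j}-\nu_t,\qquad\chi_t=\operatorname{sgn}\delta_t-\mathbb E[\operatorname{sgn}\delta_t\mid\mathcal F_t].$$
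The labels are $y_t=(\nu_t+\chi_t)/4\in[-1,1]$. Each $y_t$ is $\mathcal F_{t+1}$-measurable, so each $\hat y_t$ is $\mathcal F_t$-measurable. The learner's expected loss in round $t$ is therefore at least $\mathbb E\chi_t^2/16$.

The comparator $\theta=(e_j,r_{T,j})/4$ satisfies $|4\theta^\top x_t-u_{t,j}|\le1/N$. Its expected loss is at most $\mathbb E(\chi_t-\delta_t)^2/16+C/N$. Since $\mathbb E\chi_t\delta_t=\mathbb E|\delta_t|$ and $|\delta_t|\le1$,
$$\mathbb E\,\mathrm{Reg}\ge\frac1{16}\sum_t\mathbb E|\delta_t|-\frac{CT}N .$$

Now add independent noise, uniform on $[0,1/N)$, to $u_{t,j}$. The Laplace distribution maximizes entropy for a given mean absolute value, so
$$H(u_{t,j}\mid\mathcal F_t)\le\ln N+\ln\big(2e(\mathbb E|\delta_t|+1/N)\big).$$
By (10) and concavity of the logarithm, $\frac1T\sum_t\mathbb E|\delta_t|\ge\varepsilon/(2e)-1/N$. Let $N\to\infty$.

The argument is unchanged if all covariates are first scaled into the unit ball by a factor depending only on $N$, $T$ and $d$. □

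## 7 Conclusion

We have determined how much a bit of information about future covariates is worth in online linear regression. For a bounded spectrum, the answer is a water-filling formula, attained up to the stated error by a clipped and quantized covariance matrix. For unrestricted designs and $d\ge2$, logarithmic regret requires a message whose length grows faster than the horizon.

Two regimes remain unresolved. Theorem 1 is uninformative when $d\ln\kappa$ is comparable to $T$, which is where the two tradeoffs should meet. Its error term also hides prices of order $d$, such as those arising from bounded condition numbers.

## A The Proof of the Covering Bound

*Proof of Lemma 3.* We cover the inverse matrices. Put $\sigma_j=\nu_j^{-1/2}$, $D=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ and $D_0=\mathrm{diag}(\sigma_1,\dots,\sigma_i)$. Let $Z$ be a $d\times i$ matrix of independent $N(0,1/d)$ entries, and let
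$$\Omega=ZD_0^2Z^\top+\sigma_d^2I .$$
We claim that, for every symmetric $W$ with eigenvalues $\sigma_1^2,\dots,\sigma_d^2$,
$$\Pr(\Omega\text{ is within a factor }3\text{ of }W)\ge p_0:=e^{-5id}\prod_{j\le i}\prod_{l>j}\frac{\sigma_l}{\sigma_j}.\tag{11}$$
These events are disjoint for matrices $W$ that are not within a factor $9$ of each other. A maximal family of such matrices thus has at most $1/p_0$ members. By maximality it is a cover, which proves the lemma.

By rotation invariance, it suffices to prove (11) for $W=D^2$. The matrix $V=D^{-1}ZD_0$ has independent $N(0,\rho_{lj}^2/d)$ entries, where $\rho_{lj}=\sigma_j/\sigma_l$. Let $V_0$ consist of the first $i$ columns of the identity, and consider the event $\mathcal G=\{\|V-V_0\|\le1/4\}$. On $\mathcal G$,
$$D^{-1}\Omega D^{-1}=VV^\top+\sigma_d^2D^{-2}\preceq3I .$$
For a unit vector $v=(v_1,v_2)\in\mathbb R^i\times\mathbb R^{d-i}$, the vector $(V^\top v,v_2)$ is within distance $1/4$ of $v$. Therefore
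$$v^\top D^{-1}\Omega D^{-1}v\ge\|V^\top v\|^2+\|v_2\|^2\ge9/16 .$$
So $\mathcal G$ implies the event in (11).

Let $P$ be the law of $V$. Let $Q$ be the law with independent Gaussian entries, mean $V_0$, and variances $\tau_{lj}^2/d$, where $\tau_{lj}=\min(1,\rho_{lj})/16$. A standard Gaussian $d\times i$ matrix has expected norm at most $\sqrt d+\sqrt i$ [Vershynin, 2018, Theorem 7.3.1]. By Jensen's inequality, reducing the variances of its entries cannot increase this expectation. Hence $\mathbb E_Q\|V-V_0\|\le1/8$, and $Q(\mathcal G)\ge1/2$.

Now compare the densities on $\mathcal G$. An off-diagonal entry contributes a factor of at least $\tau_{lj}/\rho_{lj}$ to $dP/dQ$, because $\tau_{lj}\le\rho_{lj}$. A diagonal entry has $\rho_{jj}=1$ and $|V_{jj}|\le5/4$, so it contributes at least $e^{-d}/16$. It follows that
$$P(\mathcal G)\ge\tfrac12\,e^{-id}\,16^{-id}\prod_{j\le i}\prod_{l>j}\frac{\sigma_l}{\sigma_j}\ge p_0 .\qquad\square$$

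## B An Efficient Encoder

**Lemma 7.** *Let $\nu$ and $i$ be as in Lemma 3. Given the eigendecomposition of a symmetric matrix with spectrum $\nu$, we can compute a binary string of length at most*
$$\frac1{2\ln2}\sum_{j\le i}\Delta_j(\nu)+Cid\ln(2d).$$
*From this string and $\nu$, we can recover a matrix within a factor $9$ of the original. Both steps take $O(d^3)$ real arithmetic and rounding operations, apart from writing and reading the string.*

*Proof.* Put $\sigma_j=\nu_j^{-1/2}$, and write the inverse matrix as $W=\sum_j\sigma_j^2v_jv_j^\top$. Let $W_0=\sum_{j\le i}\sigma_j^2v_jv_j^\top$, so that $W\preceq W_0+\sigma_d^2I\preceq2W$.

Apply Cholesky factorization to $W_0$, always pivoting on the largest diagonal entry. After a permutation of coordinates, $W_0=KK^\top$, where $K$ is $d\times i$ and lower triangular. Its diagonal entries $c_j$ are nonincreasing, and $|K_{lj}|\le c_j$.

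The residual before the $j$-th pivot has an eigenvalue of at least $\sigma_j^2$. Hence $\alpha_j:=\sqrt d\,c_j/\sigma_j\ge1$. Since $\prod_jc_j^2$ is a principal minor of $W_0$, we also have $\prod_j\alpha_j\le d^{i/2}$.

We round row $l$ to multiples of $h_l=\sigma_l/(4d^{3/2})$, using the nearest-plane idea of Babai [1986]. For a lower triangular $i\times i$ matrix $F$ and $j\le l\le i$,
$$(K(I+F))_{lj}=K_{lj}+\sum_{j\le r<l}K_{lr}F_{rj}+c_lF_{lj}.$$
Choose the entries $F_{lj}$ in increasing order of $l$, so that this number is a multiple of $h_l$ and $|F_{lj}|\le h_l/(2c_l)\le1/(8d)$. Round the remaining rows of $K(I+F)$ entrywise. The result is
$$\hat K=K(I+F)+F',\qquad\|F\|\le1/8,\qquad\|F'\|\le\sigma_d/8 .$$
For every $v$, the vector $(\hat K^\top v,\sigma_dv)$ differs from $(K^\top v,\sigma_dv)$ by at most a quarter of the latter's length. Therefore
$$\tfrac9{16}W\preceq\hat K\hat K^\top+\sigma_d^2I\preceq\tfrac{25}8W .$$

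The string lists the pivot indices, the numbers $\lceil\log_2\alpha_j\rceil$, and the integers $\hat K_{lj}/h_l$ for $l\ge j$. Since $|\hat K_{lj}|\le2c_j$, each integer has absolute value at most $8d\,\alpha_j\sigma_j/\sigma_l$. Summing their lengths and using $\prod_j\alpha_j\le d^{i/2}$ proves the bound. □

To use this in the proof of Theorem 2, precede the string by $i$ and the $i+1$ exponents that specify $\nu$. Replace $\delta$ by $C(d\ln(2d)+\ln n)$. For a large enough constant $C$, the message of every affordable spectrum then has at most $a$ bits. The rest of the proof is unchanged, and gives
$$\mathrm{Reg}\le d\ln(1+T/d)+\Psi(\lambda,a)+C\big(d\ln(2d)+\ln\ln\kappa\big).$$
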